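# Tight Bounds on Weight Adaptation for Policy Gradient Flow in Partial Maximum Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

U-SAT refines its policy for a Partial MaxSAT (PMS) instance by incrementing the weights of violated hard clauses and resetting satisfied ones to a base value $\beta$. We determine how much weight such a scheme needs when the policy has one logit per variable, follows the exact gradient flow of the unfiltered loss, and is decoded by rounding. We construct feasible bounded-degree instances with $m$ clauses of length at most three on which refining from the uniform policy never reaches feasibility. This holds for every schedule whose total extra weight stays below $c\beta m$, where $c>0$ is a constant. It also holds for every reset rule with short equal rounds that adds at most $c\beta m$ per round, which includes the rule of U-SAT under an exact penalty. The first bound is tight up to a constant factor. With random initial logit magnitudes and random round lengths, extra weight $O_{k,\varepsilon}(\beta m)$ on a single clause makes the flow reproduce Schöning's random walk. For fixed $k\ge3$ and $\varepsilon>0$, a random start then reaches feasibility with probability at least $(2-2/k+\varepsilon)^{-n}$ on every feasible instance with clause length at most $k$ and sufficiently many variables $n$.

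## 1 Introduction

A common approach to combinatorial optimization trains a product distribution to minimize an expected penalized cost [2, 3]. Ye, Chen, Gao and Wen [1] apply it to PMS in their framework U-SAT. Since training may stop at an assignment that violates hard clauses, they add a refining process that adapts the penalty weights. Their theory covers fixed weights and gives convergence to approximate stationarity. This paper asks whether adapting the weights can upgrade that guarantee to feasibility, and at what cost.

Previous work on clause weighting falls into two categories. The first concerns discrete local search, from the breakout method [4] to SAPS [5] and SATLike [6]. These methods come without a guarantee of finding a solution, and Fang and Ruml [7] obtain one by learning new clauses. An example of Cohen, recorded by Knuth [8], shows that cost-free flips can keep WalkSAT away from the solution forever.

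The second category concerns continuous relaxations and is closer to our setting. GradSAT [9] combines a multilinear loss with adaptive weights. Ercsey-Ravasz and Toroczkai [10] argue, with support from simulations, that a flow with exponentially growing weights solves all satisfiable formulas. For fixed weights, Karalias, Peltonen, Kostin and Jegelka [11] prove convergence from certified basins and identify obstructions caused by symmetry. We know of no earlier bound on how much adaptive weight the multilinear loss requires, nor of a guarantee for it that beats random guessing on all satisfiable formulas.

**Contributions.** In the model of Assumption 1 below, we prove the first two of the following results. The third concerns discrete search.

- **A lower bound for weight adaptation.** On certain bounded-degree instances, total extra weight $c\beta m$ never yields feasibility from the uniform policy, even if the schedule knows the solution. Reset rules with short equal rounds also fail when they add at most this much per round, although their weights are not capped (Theorem 1).
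- **A matching upper bound.** For bounded clause length, a randomized reset rule with extra weight $O(\beta m)$, started from random logit magnitudes, reproduces the walk of Papadimitriou [12] and Schöning [13] up to a small exponential loss in probability (Theorem 2). With polynomially larger weight, it satisfies feasible hard 2-clauses using $O(n^2)$ reweightings, with constant probability.
- **A separation from greedy search.** On a formula with five variables, no choice of weights lets greedy flips reach the solution from distance two or more (Theorem 3).

## 2 Preliminaries

A PMS instance has variables $x_1,\dots,x_n$ and $m$ clauses, each hard or soft. No clause contains a variable twice. An assignment is *feasible* if it satisfies all hard clauses.

Soft clauses have weight 1. A hard clause $C$ has weight $w_C=\beta+e_C$, where $\beta\ge1$ is its base weight and $e_C\ge0$ is its *excess*. A *schedule* gives the excesses as piecewise constant functions of time. It may depend arbitrarily on the instance and the trajectory. We write
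$$\Lambda=\beta\sum_{C\text{ hard}}|C|+\sum_{C\text{ soft}}|C|,$$
so that $\Lambda\le k\beta m$ when all clauses have length at most $k$.

The policy $p_\theta$ makes each $x_i$ true independently with probability $p_i=1/(1+e^{-\theta_i})$. Let $q_\ell$ be the probability that the literal $\ell$ is false. The expected weight of the violated clauses is
$$\mathcal L(\theta,w)=\sum_C w_C\prod_{\ell\in C}q_\ell .$$

**Assumption 1.** *The logits $\theta\in\mathbb R^n$ are free parameters and follow $\dot\theta=-\nabla_\theta\mathcal L(\theta,w(t))$. The decoded assignment $x(\theta)$ makes $x_i$ true exactly when $\theta_i\ge0$.*

This model isolates the weight adaptation of [1] from its network, filter function, sampling noise, Adam updates and unit propagation.

## 3 Methodology

In this section, we introduce the coordinates used in both main proofs. We then describe the reset rules that we study.

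### 3.1 Inertia coordinates

Put $u_i=2\theta_i+2\sinh\theta_i$, and call $|u_i|$ the *inertia* of $x_i$. Write $u_\ell=u_i$ for $\ell=x_i$ and $u_\ell=-u_i$ for $\ell=\neg x_i$.

**Lemma 1.** *Under Assumption 1,*
$$\dot u_\ell=\sum_{C\ni\ell}w_C\prod_{\ell'\in C\setminus\{\ell\}}q_{\ell'}-\sum_{C\ni\neg\ell}w_C\prod_{\ell'\in C\setminus\{\neg\ell\}}q_{\ell'}.\tag{1}$$
*For fixed weights, this flow exists for all positive and negative times and preserves Lebesgue measure. Moreover, $|u_i|\ge4|\theta_i|$, and $q_\ell\le2/u_\ell$ whenever $u_\ell>0$.*

*Proof.* Since $du_i/d\theta_i=1/(p_i(1-p_i))\ge4$, we have $|u_i|\ge4|\theta_i|$ and $\dot u_i=-\partial\mathcal L/\partial p_i$, which is (1). The field is smooth and bounded. Its $i$th component does not depend on $u_i$, so its divergence vanishes. Finally, $2\theta+2\sinh\theta\le2(1+e^\theta)$ for $\theta\ge0$. □

We call each term of (1) a *force*, and its integral over time an *impulse*. Volume preservation in such coordinates is familiar from learning in games [14]. The inertia of confident policies is a known cause of slow convergence [15, 16]. Here it also serves as a store of randomness.

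### 3.2 Reset rules

A *reset rule* divides time into rounds, during which the weights are constant. At the start of each round, every hard clause satisfied by $x(\theta)$ receives excess zero. The violated ones may receive any excess. All excesses are zero before the first round. The rule of U-SAT [1, Algorithm 3] adds one to the excess of each violated clause.

### 3.3 Refining with random round lengths

Algorithm 1 is a reset rule that applies a large excess to one clause and draws the round lengths at random. Let $\pi(x)$ be the first hard clause violated by $x$, in any fixed order.

**Algorithm 1** Refining with random round lengths

**Input:** an assignment $x^0$, an excess $W$ and a scale $S$.

1. Draw the inertias independently from the exponential distribution with mean $S$. Choose the signs so that $x(\theta)=x^0$.
2. If $x(\theta)$ is feasible, return it. Otherwise give $C=\pi(x(\theta))$ excess $W$ and all other clauses excess zero.
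3. Train for an independent exponential time with mean $S/W$.
4. If $x(\theta)$ violates $C$, go to step 3. Otherwise go to step 2.

The period between consecutive visits to step 2 is a *phase*.

The idea is as follows. While $C$ is violated, its variables lose inertia at nearly equal rates, so the one with least inertia flips. For exponential inertias this variable is uniform in $C$, and the remaining inertias are again exponential. After the flip, the excess acts almost entirely on the flipped variable. The rest of the round therefore gives it a fresh exponential inertia.

## 4 Theoretical analysis

In this section, we state the lower bound, the matching upper bound and the separation from greedy search. The theorems are proved in the appendices.

### 4.1 Lower bound for weight adaptation

**Theorem 1.** *There are a constant $c>0$ and feasible PMS instances with arbitrarily large $n$, clause length at most three and $O(1)$ occurrences per variable, with the following property. Under Assumption 1, let $\theta_i(0)\ge-c$ for all $i$, and suppose that one of these conditions holds:*

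*(a) $\sum_Ce_C(t)\le c\beta m$ for all $t$;*

*(b) the schedule is a reset rule with rounds of equal length $\tau\le c/\beta$, and the weight increases at the start of each round sum to at most $c\beta m$.*

*Then, at every time, a sample from $p_{\theta(t)}$ is feasible with probability at most $1.9^{-n}$. If $\theta_i(0)\ge0$ for all $i$, in particular from the uniform policy, then $x(\theta(t))$ is never feasible.*

The rule of U-SAT adds at most $m$ per round. On these instances, the exact penalty condition [1, Assumption 1] requires $\beta>n$. For large $n$ and short equal rounds, that rule therefore satisfies (b) and never reaches feasibility.

Since the degree is bounded, an excess of $O(\beta)$ on a violated clause already creates an improving flip. Theorem 1 shows that removing local minima in this way is not enough.

### 4.2 A matching upper bound

The *focused walk* moves from an infeasible assignment $x$ by flipping a uniformly random variable of $\pi(x)$. It stops at the first feasible assignment.

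**Theorem 2.** *Under Assumption 1, let the hard clauses have length at most $k$, where $k\ge2$. For $\varepsilon\in(0,1]$, run Algorithm 1 with*
$$W\ge20k^2\Lambda/\varepsilon,\qquad S=800k^5/\varepsilon^2 .$$
*For every path $x^0,x^1,\dots,x^R$ of the focused walk, the first $R$ phases end with the assignments $x^1,\dots,x^R$ with probability at least*
$$e^{-\varepsilon(n+R)}\prod_{r=1}^R\frac1{|\pi(x^{r-1})|}.$$

The product is the probability of the path under the walk, so guarantees for the walk transfer to the flow.

**Corollary 1.** *In the setting of Theorem 2, suppose that the instance is feasible. Algorithm 1 returns a feasible assignment:*

1. *within $h$ phases with probability at least $e^{-2\varepsilon n}k^{-h}$, if $x^0$ is at Hamming distance $h$ from a feasible assignment;*
2. *within $3n$ phases with probability at least $e^{-4\varepsilon n}(2-2/k)^{-n}/\mathrm{poly}(n)$, if $k\ge3$ is fixed and $x^0$ is uniform;*
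3. *within $2n^2$ phases with probability at least $0.3$ from any $x^0$, if $k=2$ and $\varepsilon=1/(6n^2)$.*

*Proof.* Sum Theorem 2 over the successful paths. For part 1, each step of the walk approaches a fixed feasible assignment with probability at least $1/k$. For part 2, Schöning [13] proves that $3n$ steps from a uniform start succeed with probability at least $(2-2/k)^{-n}/\mathrm{poly}(n)$. For part 3, the walk takes at most $n^2$ expected steps on satisfiable 2-clauses [12]. It thus succeeds within $2n^2$ steps with probability at least $1/2$, and $e^{-1/2}/2>0.3$. □

Say that a budget $B$ *suffices* for an instance if the following holds for every assignment $x^0$. Some initial policy that decodes to $x^0$, and some schedule with total excess at most $B$ at all times, lead to a feasible decoded assignment. Theorem 1(a) with $x^0$ all true, and Corollary 1 with $\varepsilon=1$, determine the order of this budget.

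**Corollary 2.** *Under Assumption 1, the budget $540\beta m$ suffices for every feasible instance with clause length at most three. The budget $c\beta m$ fails for infinitely many such instances of bounded degree.*

### 4.3 Greedy search

A *greedy move* selects any violated clause and flips one of its variables whose flip gives the smallest weighted cost. Every improving step of steepest descent is a greedy move.

**Theorem 3.** *There is a formula with five variables, fifteen clauses of length at most four and a unique solution, with the following property. From Hamming distance at least two, no sequence of greedy moves reaches the solution, even if arbitrary positive weights are chosen before each move.*

Thus Corollary 2 has no counterpart for greedy flips, whatever the budget. The example adapts Cohen's use of cost-free flips [8] to arbitrary weights.

## 5 Conclusion

In the model of Assumption 1 with clause length at most three, the extra weight needed to reach feasibility from every starting assignment is $\Theta(\beta m)$ in the worst case. Unit increments over short equal rounds can fail forever. One large increment, with random round lengths and random initial inertias, recovers the guarantees of the focused walk.

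The limitations are those of the model. We do not treat discrete or stochastic updates, filters or shared network parameters. The instances of Theorem 1 are solved by unit propagation, so that theorem limits the refining dynamics and not the full U-SAT decoder. Its constants are far from optimized. Theorem 2 concerns feasibility and gives no guarantee for the soft clauses.

## References

[1] Y. Ye, C. Chen, Q. Gao, and Z. Wen. Towards unsupervised end-to-end learning for partial maximum satisfiability problems. Preprint, 2024.

[2] N. Karalias and A. Loukas. Erdős goes neural: an unsupervised learning framework for combinatorial optimization on graphs. In *NeurIPS*, 2020.

[3] C. Chen, R. Chen, T. Li, R. Ao, and Z. Wen. A Monte Carlo policy gradient method with local search for binary optimization. arXiv:2307.00783, 2023.

[4] P. Morris. The breakout method for escaping from local minima. In *AAAI*, 1993.

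[5] F. Hutter, D. Tompkins, and H. Hoos. Scaling and probabilistic smoothing: Efficient dynamic local search for SAT. In *CP*, 2002.

[6] S. Cai and Z. Lei. Old techniques in new ways: Clause weighting, unit propagation and hybridization for maximum satisfiability. *Artificial Intelligence*, 287:103354, 2020.

[7] H. Fang and W. Ruml. Complete local search for propositional satisfiability. In *AAAI*, 2004.

[8] D. E. Knuth. *The Art of Computer Programming, Volume 4, Fascicle 6: Satisfiability*. Addison-Wesley, 2015.

[9] A. Kyrillidis, M. Y. Vardi, and Z. Zhang. On continuous local BDD-based search for hybrid SAT solving. In *AAAI*, 2021.

[10] M. Ercsey-Ravasz and Z. Toroczkai. Optimization hardness as transient chaos in an analog approach to constraint satisfaction. *Nature Physics*, 7:966–970, 2011.

[11] N. Karalias, S. Peltonen, N. Kostin, and S. Jegelka. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.

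[12] C. H. Papadimitriou. On selecting a satisfying truth assignment. In *FOCS*, 1991.

[13] U. Schöning. A probabilistic algorithm for k-SAT and constraint satisfaction problems. In *FOCS*, 1999.

[14] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *SODA*, 2018.

[15] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

[16] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[17] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8:261–277, 1988.

[18] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.

## A Lower bound for weight adaptation

The base weights of our instances push almost every variable away from the only feasible assignment. As in the decoding of expander codes [18], a small set of exceptions has little effect on the other variables. We then bound how much impulse the excess weights can deliver against this drift. Throughout, $y_+=\max\{y,0\}$.

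### A.1 The instances

Fix $d>10^6$ such that $d-1$ is a prime congruent to 1 modulo 4. By [17], there are arbitrarily large $d$-regular graphs of girth at least five whose adjacency matrix $\mathsf A$ has all eigenvalues except the largest in $[-2\sqrt d,2\sqrt d]$. Take such a graph on $n$ vertices, and put
$$D=d(d-1),\qquad \zeta=10^{-5},\qquad c=\frac1{7D},\qquad \gamma=\frac{\beta D}{10}.$$

For each of the $nD/2$ paths $i-v-j$ of length two, include the hard clauses
$$(\neg x_i\vee x_v\vee x_j),\quad(x_i\vee\neg x_v\vee x_j),\quad(x_i\vee x_v\vee\neg x_j),\quad(\neg x_i\vee x_j),\quad(x_i\vee\neg x_j).$$
Add the hard clause $(\neg x_1)$ and the soft clauses $(x_1),\dots,(x_n)$. Then $m\le3Dn$, and each variable occurs in at most $7D$ clauses. Every hard clause has exactly one negative literal. Every hard clause except $(\neg x_1)$ also has a positive literal.

The 2-clauses force equality along the $D$-regular graph with adjacency matrix $\mathsf A^2-dI$. Its second eigenvalue is at most $3d<D$, so it is connected. Hence the all-false assignment is the only feasible one.

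Let $b_i(t)$ be the part of $\dot u_i$ in (1) due to the base weights, including the soft clauses. Then $|b_i|\le7\beta D$. Let $Z(t)=\{i:u_i(t)<-0.1\}$.

**Lemma 2.** *If $|Z|\le\zeta n$, then $\sum_i(\gamma-b_i)_+\le\zeta\gamma n/40$.*

*Proof.* Put $\mu_j=2p_j-1$. By Lemma 1, $\mu_j\ge-0.02$ for $j\notin Z$.

The three 3-clauses of a path penalize the event that exactly one of its variables is true. If two of its variables have values $\mu,\mu'$, the base force of these clauses on the remaining one is $\beta g(\mu,\mu')$, where
$$g(\mu,\mu')=\tfrac14(1+\mu+\mu'-3\mu\mu').$$
The 2-clauses add the force $\beta\mu_j$ on the endpoint $i$ of the path $i-v-j$. Checking the corners of $[-0.02,1]^2$ shows that $g\ge0$ and $g+\mu\ge0.21$ on that square. On $[-1,1]^2$, both are at least $-2$.

Let $\mathsf B=2(d-1)\mathsf A+\mathsf A^2-dI$. Its diagonal is zero, and $\mathsf B_{ij}$ counts the paths containing both $i$ and $j$. Put $z=\mathsf B\mathbf 1_Z$. Each vertex is an endpoint of $D$ paths. Allowing for the clause $(\neg x_1)$, we obtain
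$$b_i\ge\beta(0.21D-2.21z_i-1)\ge\beta(0.2D-2.25z_i).$$
Using $(y-h)_+\le y^2/(4h)$ for $h>0$ gives
$$(\gamma-b_i)_+\le\beta(2.25z_i-0.1D)_+\le13\beta z_i^2/D .$$

The matrix $\mathsf B$ has row sums $3D$. Its other eigenvalues have absolute value at most $4(d-1)\sqrt d+3d\le3\sqrt\zeta D$. Therefore
$$\|z\|_2^2\le9D^2\left(|Z|^2/n+\zeta|Z|\right)\le18\zeta^2D^2n .$$
The sum in the lemma is at most $2340\zeta^2\gamma n\le\zeta\gamma n/40$. □

### A.2 The impulse of the excess weights

Define
$$V(t)=\sum_i(-u_i(t))_+,\qquad G(t)=\int_0^t\sum_i(\gamma-b_i(s))_+\,ds .$$
Let $J(t)$ be the total downward impulse that the excess weights exert on $u_2,\dots,u_n$ up to time $t$.

**Lemma 3.** *Under either condition of Theorem 1,*
$$J(t)\le3V(0)+3G(t)+4c\beta mt .$$

*Proof.* An excess $e_C$ exerts a downward force of at most $e_C$, on one variable. Under (a), this gives $J(t)\le c\beta mt$.

Assume (b), and write $t=j\tau+s$ with $0\le s<\tau$. Call a pair of a hard clause and a round *persistent* if the round is among the $j$ completed ones and the clause is violated at both of its ends.

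*Non-persistent pairs.* In a completed round, the excess of such a pair is discarded when the round ends. Let $X$ be the total excess so discarded, and let $Y$ be the total excess in the current round. The bound on weight increases gives $X\le jc\beta m$ and $X+Y\le(j+1)c\beta m$. The downward excess impulse of these pairs, including that on $u_1$, is therefore at most
$$\tau X+sY=(\tau-s)X+s(X+Y)\le c\beta mt.\tag{2}$$

*Persistent pairs.* Let $\ell$ be a literal in the clause of a persistent pair. Since $\neg\ell$ was true at the start of the round, no clause containing $\neg\ell$ has excess. Thus $\dot u_\ell\ge-7\beta D$ during the round. At its end $u_\ell\le0$, so $u_\ell\le7\beta D\tau\le1$ throughout. Lemma 1 then gives $q_\ell\ge1/(1+e^{1/4})>1/3$ throughout.

By (1), the forces of this clause on any two of its literals differ by a factor of at most three. Let $I$ be the total upward excess impulse of all persistent pairs. Every hard clause other than $(\neg x_1)$ has a positive literal, so
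$$J(t)\le3I+c\beta mt.\tag{3}$$

*Bounding $I$.* Fix a completed round and a variable $x_i$. Let $I_i$ be the upward excess impulse it receives from persistent pairs in this round. Let $G_i$ be the integral of $(\gamma-b_i)_+$ over the round. There are three cases.

- If $x_i$ is true at the end, then $I_i=0$ and $(-u_i)_+$ does not increase.
- If $x_i$ is false at both ends, it receives no downward excess force. Hence $(-u_i)_+$ increases by at most $G_i-I_i$.
- If $x_i$ changes from true to false, then $I_i=0$, and every clause containing $\neg x_i$ is non-persistent. Hence $(-u_i)_+$ increases by at most $G_i$ plus the downward excess impulse of those clauses.

Summing over variables and rounds and using (2) gives
$$0\le V(j\tau)\le V(0)+G(t)+c\beta mt-I.$$
Together with (3), this proves the lemma. □

### A.3 Proof of Theorem 1

*Proof.* Define $\Phi(t)=\sum_{i\ge2}(\gamma t-u_i(t))_+$. Then
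$$|Z(t)|\le1+\frac{\Phi(t)}{\gamma t+0.1}.\tag{4}$$
Integrating (1) and applying Lemma 3 gives
$$\Phi(t)\le V(0)+G(t)+J(t)\le4\big(V(0)+G(t)+c\beta mt\big).$$
The choice of $c$ ensures that $4V(0)\le20cn\le\zeta n/50$ and $4c\beta m\le120c\gamma n\le\zeta\gamma n/10$.

Suppose that $\Phi(s)\le\frac{\zeta n}2(\gamma s+0.1)$ for all $s\le t$. Since $n>2/\zeta$, inequality (4) gives $|Z(s)|\le\zeta n$ on this interval. Lemma 2 then yields $4G(t)\le\zeta\gamma nt/10$, and hence
$$\Phi(t)\le4V(0)+\frac{\zeta\gamma nt}5\le\frac{\zeta n}5(\gamma t+0.1).\tag{5}$$
The supposition holds at $t=0$, and (5) improves it strictly. By continuity, (5) holds for all $t$.

Consequently, at every time, at least $(1-\zeta)n$ variables have $p_i\ge0.49$. The all-false assignment has probability at most $0.51^{(1-\zeta)n}\le1.9^{-n}$.

If $\theta(0)\ge0$, then $V(0)=0$ and $x(\theta(0))$ is all true. A feasible $x(\theta(t))$ with $t>0$ would give $\Phi(t)\ge(n-1)\gamma t$, contradicting the first inequality in (5). □

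## B Simulation of the focused walk

Errors can compound from phase to phase, so we do not couple the flow with the walk forward in time. Instead, we construct trajectories backward from their endpoints and compute their probability by volume preservation.

Fix a path $x^0,\dots,x^R$. Let $C_r=\pi(x^{r-1})$, and let $i_r$ index the variable flipped in step $r$. Put
$$N=n+R,\qquad\delta=\frac{\varepsilon}{20k^2}\le\frac1{80},\qquad M=\frac{2k}\delta,$$
so that $S=M/\delta$.

Measure time in units of $1/W$. The excess on the selected clause is then 1, and rounds have mean length $S$. The base force on $u_i$ has magnitude at most $\delta_i$, the total base weight of the clauses containing variable $i$ divided by $W$. Thus $\sum_i\delta_i=\Lambda/W\le\delta$.

### B.1 Backward trajectories

A parameter vector $a=(U_1,\dots,U_n,A_1,\dots,A_R)\ge0$ specifies a trajectory as follows. The final state $u^R$ has the signs of $x^R$ and inertias $U_i$. For $r=R,\dots,1$, run the flow with excess on $C_r$ backward from $u^r$. Let $s_r$ be the time until coordinate $i_r$ reaches zero. Continue backward for a further time $A_r$, and call the resulting state $u^{r-1}$. Phase $r$ has length $K_r=s_r+A_r$.

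To bound these quantities, set $\bar u^R=U$ and define recursively
$$\bar s_r=\frac{\bar u^r_{i_r}}{1-2\delta},\qquad\bar K_r=\bar s_r+A_r,$$
$$\bar u^{r-1}_i=\delta_i\bar K_r+\begin{cases}A_r,&i=i_r,\\ \bar u^r_i+A_r+2M+\delta\bar s_r/k,&i\ne i_r\text{ and } i\text{ occurs in }C_r,\\ \bar u^r_i,&\text{otherwise.}\end{cases}$$
These are affine functions of $a$ with nonnegative coefficients. Summing over $i$ gives
$$\|\bar u^{r-1}\|_1+(1-4\delta)\bar s_r\le\|\bar u^r\|_1+(|C_r|+\delta)A_r+2kM .$$
Let $\omega=(1,\dots,1,|C_1|,\dots,|C_R|)\in\mathbb R^N$. Summing over $r$ and using $(1+\delta)/(1-4\delta)\le1+6\delta$, we obtain
$$\|\bar u^0\|_1+\sum_r\bar s_r\le(1+6\delta)\big(\langle\omega,a\rangle+2kMR\big).\tag{6}$$
In particular,
$$\sum_r\bar K_r\le3k\big(\|a\|_1+MR\big).\tag{7}$$

For each variable, the phases in which it is flipped cut the other phases into consecutive, possibly empty, *gaps*. There are $N$ gaps in total. Assign the parameter $A_r$ to the gap of variable $i_r$ that ends just before phase $r$. Assign $U_i$ to the last gap of variable $i$. Write $a_g$ for the parameter of the gap $g$, and $i(g)$ for its variable.

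Call $a\ge0$ *admissible* if
$$a_g\ge2M+2\delta_{i(g)}\sum_{r\in g}\bar K_r\qquad\text{for every gap }g.\tag{8}$$

**Lemma 4.** *For admissible $a$, the backward trajectory is well defined. Each $u^r$ has the signs of $x^r$, and $|u^r_i|\le\bar u^r_i$ and $s_r\le\bar s_r$. In forward time within phase $r$, the clause $C_r$ is violated on $[0,A_r)$ and satisfied on $(A_r,K_r]$.*

*Proof.* We use backward induction on $r$. We also maintain that every variable has inertia greater than $M$ throughout its gaps, including their endpoints. This holds at the final state by (8).

Let $\ell$ be the literal of $C_r$ on variable $i_r$. At $u^r$ it is the only true literal of $C_r$. As long as the other literals remain false with inertia at least $M$, Lemma 1 shows that their false probabilities have product at least $1-2k/M=1-\delta$. In forward time we then have
$$1-2\delta\le\dot u_\ell\le1+\delta_{i_r}.\tag{9}$$
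While this holds, $u_\ell$ reaches zero within backward time $\bar s_r$, and the time spent in the phase is at most $\bar K_r$.

Let $i\ne i_r$, and let $g$ be its gap containing $r$. At the later end of $g$, its inertia is at least $(1-2\delta)a_g$. This follows from the definition of $u^R$, or from (9) in the phase following $g$. In backward time, the excess can only increase its inertia during $g$, since it acts on this variable only through false literals. Its inertia is therefore at least
$$(1-2\delta)a_g-\delta_i\sum_{r'\in g}\bar K_{r'}>M,$$
by (8). By continuity, this bound and (9) hold throughout phase $r$.

The claims about the signs, about $s_r$ and about the status of $C_r$ follow. Inequality (9) also gives
$$M<(1-2\delta)A_r\le|u^{r-1}_{i_r}|\le(1+\delta_{i_r})A_r\le\bar u^{r-1}_{i_r}.$$

The excess force on any other variable of $C_r$ is at most $q_\ell$. By (9), the time during which $u_\ell\le M$ is at most $A_r+2M$. During the remaining time, which is at most $\bar s_r$, we have $q_\ell\le2/M=\delta/k$. Adding the base impulse, at most $\delta_i\bar K_r$, proves $|u^{r-1}_i|\le\bar u^{r-1}_i$ for all $i$. □

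### B.2 Proof of Theorem 2

*Proof.* The initial state has density $S^{-n}e^{-\|u^0\|_1/S}$ on the orthant of $x^0$. Round ends form a Poisson process of rate $1/S$, and phase $r$ stops at the first of them at which $C_r$ is satisfied. Along a trajectory from Lemma 4, the conditional density of the phase length at $K_r$ is therefore $S^{-1}e^{-s_r/S}$.

The change of variables from $(u^0,K_1,\dots,K_R)$ to $a$ is one-to-one and preserves Lebesgue measure. Indeed, for fixed phase lengths, $u^0\mapsto u^R$ is a measure-preserving bijection by Lemma 1. Moreover, $K_r-A_r=s_r$ is a measurable function of $u^R$ and $K_{r+1},\dots,K_R$ alone. Replacing each $K_r$ by $A_r$ thus preserves measure by Fubini's theorem.

By Lemma 4 and (6), the probability $P$ of following the path satisfies
$$P\ge S^{-N}\int_{a\text{ admissible}}\exp\left(-\frac{(1+6\delta)(\langle\omega,a\rangle+2kMR)}S\right)da.\tag{10}$$

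Write (8) as $a\ge Qa+\xi$, where the matrix $Q$ and the vector $\xi$ are nonnegative. Each phase lies in at most one gap of each variable. With $\kappa=6k\delta\le1/4$, inequality (7) therefore gives
$$\|Qa+\xi\|_1\le2MN+2\delta\sum_r\bar K_r\le\kappa\|a\|_1+3MN\qquad\text{for all }a\ge0.\tag{11}$$
So the column sums of $Q$ are at most $\kappa$. It follows that $(I-Q)^{-1}=\sum_{j\ge0}Q^j$ is nonnegative, and that $|\det(I-Q)|\le(1+\kappa)^N$.

For every $y\ge0$, the vector $a=(I-Q)^{-1}(y+\xi)$ is admissible. Since $a-y=Qa+\xi$, inequality (11) yields $\|a-y\|_1\le8k\delta\|y\|_1+4MN$. The entries of $\omega$ lie in $[1,k]$, so
$$\langle\omega,a\rangle\le(1+8k^2\delta)\langle\omega,y\rangle+4kMN .$$
Substitute this into (10), use $M/S=\delta$, and integrate over $y\ge0$. We obtain
$$P\ge\frac{e^{-7k\delta N}}{\big[(1+6k\delta)(1+6\delta)(1+8k^2\delta)\big]^N}\prod_{r=1}^R\frac1{|C_r|}\ge e^{-(8k^2+13k+6)\delta N}\prod_{r=1}^R\frac1{|C_r|}.$$
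For $k\ge2$ we have $8k^2+13k+6\le20k^2$, which proves the theorem. □

## C Greedy search

*Proof of Theorem 3.* Index the variables by $\mathbb Z_5$. For each $i$, take the clauses
$$E_i=(\neg x_i\vee x_{i-1}\vee x_{i+1}),\qquad F_i=(\neg x_i\vee x_{i-2}\vee x_{i+2}),\qquad H_i=\bigvee_{j\ne i}\neg x_j .$$
Identify an assignment with its set of true variables. The formula is invariant under the maps $j\mapsto aj+b$ with $a\ne0$. These maps act transitively on the sets of any given size. Direct inspection gives:

| True variables | Violated clauses |
|---|---|
| $\{1\}$ | $E_1,\ F_1$ |
| $\{0,1\}$ | $F_0,\ F_1$ |
| $\{0,1,2\}$ | $F_1$ |

Every set of size at least four violates some $H_i$. Hence the empty set is the unique solution.

To reach it from distance at least two, some move must turn a pair into a singleton. By symmetry, we may assume that this move flips $x_0$ at $\{0,1\}$. The only violated clause containing this variable is $F_0$, which also contains $x_2$. Flipping $x_0$ gives cost $w_{E_1}+w_{F_1}$, whereas flipping $x_2$ gives cost $w_{F_1}$. So the move is not greedy for any positive weights. □
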